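# On the Limiting Coderivatives That Force Strong Metric Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract**
A hypomonotone mapping with a positive definite limiting coderivative is strongly metrically regular. This paper determines all upper bounds on the coderivative that force strong metric regularity, for graphically Lipschitzian mappings of $\mathbb R^n$ that are proto-differentiable, or semismooth\*, around the reference point. Such a mapping fails to be strongly metrically regular exactly when one of its tangents is a noninjective *planar model*, whose graph is a cone invariant along $n-2$ directions. A bound forces strong metric regularity in this class if and only if no noninjective planar model obeys it. For semismooth\* Lipschitz mappings we solve the same problem for the Bouligand Jacobian, which gives the optimal form of Clarke's inverse function theorem in that class.

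**Keywords** Strong metric regularity · Limiting coderivative · Bouligand Jacobian · Inverse function theorem · Hypomonotone mappings · Semismoothness

**Mathematics Subject Classification (2020)** Primary 49J53 · Secondary 49J52, 26B10

## 1 Introduction

Strong metric regularity, which goes back to Robinson [20], says that an inclusion $v\in T(x)$ has a locally unique solution depending on $v$ in a Lipschitz way. It underlies much of sensitivity analysis and the local theory of Newton methods. The weaker property of metric regularity is characterized by the limiting coderivative at a single point [15]. Exact criteria for the strong property rely instead on the strict graphical derivative [13] or on a topological index [9, 18], which are much harder to compute.

Sufficient conditions at one point have therefore received much attention. Clarke [4] requires the convex hull of the Bouligand Jacobian to consist of nonsingular matrices. Kovalev and Onninen [11] treat quasiregular mappings whose Jacobians uniformly avoid negative eigenvalues. Nghia, Pham and Tran [16, Corollary 3.11] proved that a locally hypomonotone mapping is strongly metrically regular when its limiting coderivative is positive definite. Each of these conditions confines a generalized derivative to a prescribed set. We ask which sets can serve this purpose.

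For piecewise affine mappings, Schramm [23] and Kuhn and Löwen [12] showed that invertibility is decided along faces of codimension at most two; see [19, 22] for piecewise smooth mappings. Ma and Sun [14] proved by degree theory that metric regularity implies strong metric regularity for generalized equations over $C^2$-cone reducible convex sets. Ouyang and Milzarek [17] studied this implication for definable prox-regular subdifferentials through the second subderivative. These results depend on special structure of the mapping.

We show that the reduction to codimension two needs no pieces, faces or definability. We work with graphically Lipschitzian mappings that are *infinitesimally conic* around the reference point, a property implied both by proto-differentiability and by semismoothness\*. For these mappings:

- Strong metric regularity is equivalent to the injectivity of all tangents that are planar models (Theorem 3.5).
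- A bound $D^*T(\bar x|\bar v)\subset H$ forces strong metric regularity if and only if every planar model obeying it is injective. This also holds within the maximally hypomonotone mappings and within the single-valued Lipschitz mappings (Theorem 3.8).
- For semismooth\* Lipschitz mappings, the bounds on the Bouligand Jacobian that force invertibility are characterized by periodic differential inclusions in one variable (Theorem 3.9).

Apart from linear data, a planar model is a closed curve, whatever the dimension $n$. Unlike [16, Corollary 3.11], our results assume the conic property. Example 3.6 shows that Theorem 3.5 can fail when this property is missing at a single point.

Section 2 introduces the classes of mappings and their tangents. Section 3 proves the three theorems and derives two explicit criteria, one of which recovers the theorem of [14]. Section 4 records what remains open.

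## 2 Preliminaries

Throughout, $n\ge2$. We write $B(a,r)$ for an open ball and $\mathbb B$ for the closed unit ball. The symbols $\widehat\partial$, $\partial$ and $N$ denote the regular subdifferential, the limiting subdifferential and the limiting normal cone [15, 21]. If $T:\mathbb R^n\rightrightarrows\mathbb R^n$ has a locally closed graph, its *limiting coderivative* is
$$D^*T(\bar x|\bar v)(z):=\{p\mid (p,-z)\in N_{\operatorname{gph}T}(\bar x,\bar v)\}.$$
It is *positive definite* if $\langle p,z\rangle>0$ whenever $z\neq0$ and $p\in D^*T(\bar x|\bar v)(z)$. Inclusions between mappings refer to their graphs. By the Mordukhovich criterion, $T$ is metrically regular around $(\bar x,\bar v)$ if and only if
$$0\in D^*T(\bar x|\bar v)(z)\ \Longrightarrow\ z=0.\tag{2.1}$$
It is *strongly metrically regular* there if $T^{-1}$ has a Lipschitz single-valued localization at $\bar v$ for $\bar x$, defined on a full neighborhood of $\bar v$. We call $T$ *injective* if $T^{-1}$ is at most single-valued.

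For a Lipschitz mapping $f$ we have $D^*f(u)(z)=\partial\langle z,f\rangle(u)$. The *Bouligand Jacobian* $\nabla_Bf(u)$ is the set of limits of $\nabla f(u_k)$ along points of differentiability $u_k\to u$.

**Definition 2.1** (**three classes of mappings**) The class $\mathcal G$ consists of the mappings $T:\mathbb R^n\rightrightarrows\mathbb R^n$ that are GRAPHICALLY LIPSCHITZIAN around $(\bar x,\bar v)$. This means that near this point
$$\operatorname{gph}T=\Phi(\operatorname{gph}f),$$
where $f:\mathbb R^n\to\mathbb R^n$ is Lipschitz and $\Phi$ is a local $C^1$ diffeomorphism with $\Phi(\bar u,f(\bar u))=(\bar x,\bar v)$. In the subclass $\mathcal L$, the mapping $\Phi$ is the identity. In the subclass $\mathcal H$, we have $\Phi(u,y)=(y,u-\lambda y)$ for some $\lambda>0$, and $f$ is monotone near $\bar u$.

Thus $\mathcal L$ consists of the locally single-valued Lipschitz mappings. By Minty's parametrization, $\mathcal H$ consists of the locally maximally hypomonotone mappings, those for which $T+rI$ is locally maximally monotone for some $r>0$.

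Write $\Phi(u,f(u))=(X(u),V(u))$. This is a bi-Lipschitz parametrization of $\operatorname{gph}T$ near $(\bar x,\bar v)$. By invariance of domain, strong metric regularity of $T$ and that of $V$ are both equivalent to the existence of $c>0$ with
$$\|V(u)-V(u')\|\ge c\|u-u'\|\quad\text{for all }u,u'\text{ near }\bar u.\tag{2.2}$$

Put $\Delta_\rho f(u)(w):=\rho^{-1}\big(f(u+\rho w)-f(u)\big)$. A *tangent* of $f$ at $\bar u$ is a locally uniform limit $h$ of $\Delta_{\rho_k}f(u_k)$ with $u_k\to\bar u$ and $\rho_k\downarrow0$. Every element of $\nabla_Bf(\bar u)$ is a tangent.

The corresponding *tangent of $T$* is the mapping $T_0$ with graph $M(\operatorname{gph}h)$, where $M=\nabla\Phi(\bar u,f(\bar u))$. These graphs are exactly the set limits of $\rho_k^{-1}(\operatorname{gph}T-(x_k,v_k))$ with $(x_k,v_k)\to(\bar x,\bar v)$ in $\operatorname{gph}T$. If $M(w,h(w))=(X_0(w),V_0(w))$, then $\Delta_{\rho_k}V(u_k)\to V_0$, and $T_0$ is injective if and only if $V_0$ is. Subgradients of a locally uniform limit are limits of subgradients [21, Corollary 8.47], so
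$$D^*h(0)\subset D^*f(\bar u)\quad\text{and}\quad D^*T_0(0|0)\subset D^*T(\bar x|\bar v).\tag{2.3}$$

**Definition 2.2** (**fans and planar models**) A mapping $h$ is *additive along* a subspace $L$ if $h(w+l)=h(w)+h(l)$ for all $w\in\mathbb R^n$ and $l\in L$.

- A FAN is a positively homogeneous Lipschitz mapping $h:\mathbb R^n\to\mathbb R^n$ that is additive along a subspace $L$ of dimension $n-2$, called an axis.
- A PLANAR MODEL is a mapping with graph $M(\operatorname{gph}h)$, where $h$ is a fan and $M$ is a linear isomorphism. It is of class $\mathcal G$, $\mathcal L$ or $\mathcal H$ if $(\Phi,f)=(M,h)$ meets the respective requirement of Definition 2.1.
- Given a compact set $K\subset\mathbb R^{n\times n}$, a fan $h$ is a $K$-FAN if, for some axis $L$,
$$\nabla h(w)\in\operatorname{co}K(w)\ \text{ a.e.},\quad\text{where } K(w):=\{A\in K\mid Aw=h(w),\ A=h\text{ on }L\}.$$

A tangent $M(\operatorname{gph}h)$ is a planar model exactly when it is a cone invariant under translations by a subspace of dimension $n-2$, that is, when $h$ is a fan.

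Let $e(t)$ parametrize the unit circle of $L^\perp$ by arc length. A fan is linear on $L$ and has the form
$$h(l+re(t))=h(l)+r\gamma(t),\qquad l\in L,\ r\ge0,\tag{2.4}$$
with $\gamma$ Lipschitz and $2\pi$-periodic. The $K$-fan condition is the differential inclusion
$$\gamma'(t)\in\operatorname{co}\{Ae'(t)\mid A\in K,\ Ae(t)=\gamma(t),\ A=h\text{ on }L\}\quad\text{a.e.}\tag{2.5}$$
Polar coordinates also show that $p\in\partial\langle z,h\rangle(e(t))$ if and only if
$$\langle p,\cdot\rangle=\langle z,h\rangle\text{ on }L,\qquad\langle p,e(t)\rangle=\langle z,\gamma(t)\rangle,\qquad\langle p,e'(t)\rangle\in\partial\langle z,\gamma\rangle(t).\tag{2.6}$$
By homogeneity, $D^*h(w)\subset D^*h(0)$ for every $w$.

We shall use three moduli:
$$\begin{aligned}
\omega_c(u,\rho)&:=\sup\Big\{\tfrac{\|f(u+tw)-f(u)-t(f(u+w)-f(u))\|}{\|w\|}\ \Big|\ 0<\|w\|<\rho,\ 0\le t\le1\Big\},\\
\omega_d(u,\rho)&:=\sup\big\{\|\Delta_tf(u)(w)-\Delta_{t'}f(u)(w)\|\ \big|\ w\in\mathbb B,\ 0<t,t'\le\rho\big\},\\
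\omega_s(u,\rho)&:=\sup\Big\{\tfrac{\|f(y)-f(u)-A(y-u)\|}{\|y-u\|}\ \Big|\ 0<\|y-u\|<\rho,\ A\in\nabla_Bf(y)\Big\}.
\end{aligned}$$
Each is lower semicontinuous in $u$ and nondecreasing in $\rho$.

**Definition 2.3** (**infinitesimally conic mappings**) We call $f$ and $T$ INFINITESIMALLY CONIC around the reference point if $\omega_c(u,\rho)\to0$ as $\rho\downarrow0$ for every $u$ near $\bar u$.

Equivalently, at each nearby point of $\operatorname{gph}T$, all tangents taken with that point held fixed are cones. No uniformity in $u$ is required.

The same condition for $\omega_d$ says that $f$ is directionally differentiable, that is, $T$ is *proto-differentiable*. The graphical derivative $DT(x|v)$ is then the tangent corresponding to $f'(u;\cdot)$. The same condition for $\omega_s$ says that $f$, or equivalently $T$, is *semismooth\** [8, Proposition 3.7]. When both hold, $f$ is *semismooth*.

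Either property implies the conic one. Clearly $\omega_c\le\omega_d$. To see that $\omega_c\le\omega_s$, let $g(t):=f(u+tw)-f(u)$ with $0<\|w\|<\rho$. Then $g'(t)\in\operatorname{co}\nabla_Bf(u+tw)w$ a.e., so $\|(g(t)/t)'\|\le\omega_s(u,\rho)\|w\|/t$ a.e. on $(0,1)$. Integration gives
$$\|g(t)-tg(1)\|\le t\log(1/t)\,\omega_s(u,\rho)\|w\|\le\omega_s(u,\rho)\|w\|.$$

## 3 Planar Models and Strong Metric Regularity

We begin with three lemmas based on classical arguments. The second is a form of John's injectivity estimate [10], and the third is the covering argument of the piecewise affine theory [12, 23].

**Lemma 3.1** (**points of uniformity**) *Let $\Sigma\subset\mathbb R^n$ be locally closed, and let $\omega$ be one of the three moduli. Suppose that $\omega(u,\rho)\to0$ as $\rho\downarrow0$ for each $u\in\Sigma$. Then for all $c$ in a dense subset of $\Sigma$ the following holds: for every $\varepsilon>0$ there is $\delta>0$ such that $\omega(\cdot,\delta)\le\varepsilon$ on $\Sigma\cap B(c,\delta)$.*

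*Proof* For fixed $i$, the relatively closed sets $\{u\in\Sigma\mid\omega(u,1/j)\le1/i\}$, $j\in\mathbb N$, cover $\Sigma$. By Baire's theorem the union of their relative interiors is open and dense in $\Sigma$. Intersect these unions over $i$. □

**Lemma 3.2** (**radius of injectivity**) *Let $V:B(a,d)\to\mathbb R^n$ be $\Lambda$-Lipschitz and strongly metrically regular around every point, with $\|\nabla V(u)^{-1}\|\le\kappa$ a.e. Then*
$$\|u-u'\|\le\kappa\|V(u)-V(u')\|\quad\text{for all }u,u'\in B\big(a,d/(\kappa\Lambda)\big).$$

*Proof* The local inverses of $V$ are Lipschitz with derivatives of norm at most $\kappa$ a.e., so they are locally $\kappa$-Lipschitz. Take a segment of length less than $d/\kappa$ starting at $V(a)$. Its lift from $a$ stays in a compact subset of $B(a,d)$ and can therefore be completed.

Continuation along these segments gives a continuous branch $g$ of $V^{-1}$ on $B(V(a),d/\kappa)$, and $g$ is $\kappa$-Lipschitz because this ball is convex. The set of $u\in B(a,d/(\kappa\Lambda))$ with $g(V(u))=u$ is open, relatively closed and contains $a$. Hence it is the whole ball. □

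**Lemma 3.3** (**no branching in codimension three**) *Let $g:\mathbb R^n\to\mathbb R^n$ be continuous, positively homogeneous and additive along a subspace $L$ with $\dim L\le n-3$. If $g$ is locally injective outside $L$, then $g$ is injective.*

*Proof* Additivity and local injectivity at one point show that the linear mapping $g|_L$ is injective. Let $\Pi$ be the orthogonal projection onto $g(L)^\perp$, and put $\bar g:=\Pi g|_{L^\perp}$. If $\bar g(w)=\bar g(w')$, then $g(w)=g(w'+l)$ with $l=(g|_L)^{-1}(g(w)-g(w'))$. This $l$ is small when $w,w'$ are near a given point. Thus $\bar g$ is locally injective outside the origin, and by homogeneity it does not vanish there.

It follows that $\sigma:=\bar g/\|\bar g\|$ is a locally injective continuous mapping between the unit spheres of $L^\perp$ and $g(L)^\perp$. By invariance of domain and compactness, $\sigma$ is a covering. The spheres have dimension at least two, so $\sigma$ is injective. Hence $\bar g$ is injective, and so is $g$. □

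The next proposition is the main step. We magnify the mapping near points where the set of irregular points is uniform in the sense of Lemma 3.1. The limit is then homogeneous about every point of the limit of that set. As in Federer's dimension reduction [7], this yields translation invariance.

**Proposition 3.4** (**extraction of a noninjective planar model**) *In the setting of Definition 2.1, let $U$ be a small open ball around $\bar u$ on which $f$ is infinitesimally conic, $V$ is $\Lambda$-Lipschitz and $\|\nabla V^{-1}\|\le\kappa$ a.e. Let $\Sigma$ be the set of points of $U$ around which $V$ is not strongly metrically regular.*

*Then for every $\hat u\in\Sigma$ there are $u_k\in\Sigma$ with $u_k\to\hat u$ and $\rho_k\downarrow0$ such that $\Delta_{\rho_k}f(u_k)$ converges to a fan $h$ and $\Delta_{\rho_k}V(u_k)$ converges to a noninjective mapping $V_0$. If $f$ is semismooth\* on $U$, then $h$ can be taken to be a $\nabla_Bf(\hat u)$-fan.*

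*Proof* Let $\omega:=\omega_s$ in the semismooth\* case and $\omega:=\omega_c$ otherwise. The set $\Sigma$ is relatively closed in $U$. By Lemma 3.1 there are $c_k\in\Sigma$ with $c_k\to\hat u$ and $\delta_k\in(0,1/k)$ such that
$$\omega(\cdot,\delta_k)\le1/k\quad\text{on }\Sigma\cap B(c_k,\delta_k).\tag{3.1}$$
Since (2.2) fails at $c_k$, we can choose $a_k\ne a_k'$ such that, with $\rho_k:=\|a_k-a_k'\|$,
$$\|a_k-c_k\|+\rho_k\le\delta_k/k\quad\text{and}\quad\|V(a_k)-V(a_k')\|\le\rho_k/k.\tag{3.2}$$
For large $k$ the ball $B(a_k,2\kappa\Lambda\rho_k)$ lies in $U$. It contains a point $u_k\in\Sigma$, since otherwise Lemma 3.2 would contradict (3.2).

Pass to a subsequence along which:

- $\Delta_{\rho_k}f(u_k)\to h$ and $\Delta_{\rho_k}V(u_k)\to V_0$ locally uniformly;
- $(a_k-u_k)/\rho_k\to a$ and $(a_k'-u_k)/\rho_k\to a'$;
- $(\Sigma-u_k)/\rho_k$ converges in the Painlevé–Kuratowski sense to a closed set $\Sigma_\infty\ni0$.

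By (3.2), $\|a-a'\|=1$ and $V_0(a)=V_0(a')$. So $V_0$ is not injective.

Take $b\in\Sigma_\infty$ and $b_k\in\Sigma$ with $(b_k-u_k)/\rho_k\to b$. By (3.1) and (3.2),
$$\omega(b_k,R\rho_k)\to0\quad\text{for every }R>0.\tag{3.3}$$
As $\omega_c\le\omega$, this gives
$$h(b+tw)-h(b)=t\big(h(b+w)-h(b)\big)$$
for all $w$ and $t\in[0,1]$, and hence for all $t\ge0$. The choice $b=0$ shows that $h$ is positively homogeneous. For general $b$ we obtain
$$h(b+w)-h(b)=h(w+b/t)-h(b)/t\to h(w)\quad\text{as }t\to\infty.$$
The vectors $b$ with $h(b+\cdot)=h(b)+h(\cdot)$ form an additive group and a cone, hence a subspace. Therefore $h$ is additive along $L:=\operatorname{span}\Sigma_\infty$. Since $V_0(w)$ is a linear function of $(w,h(w))$, it too is positively homogeneous and additive along $L$.

If $w\notin\Sigma_\infty$, some ball $B(w,d)$ misses $(\Sigma-u_k)/\rho_k$ for all large $k$. Applying Lemma 3.2 to $\Delta_{\rho_k}V(u_k)$ on this ball and passing to the limit shows that $V_0$ is injective near $w$. Thus $V_0$ is locally injective outside $L$ but not injective. Lemma 3.3 gives $\dim L\ge n-2$, so $h$ is a fan with an axis contained in $L$.

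Finally, let $\omega=\omega_s$. For a.e. $w$ all the Jacobians $A_k(w):=\nabla f(u_k+\rho_kw)$ exist. Each cluster point $A$ of this sequence belongs to $\nabla_Bf(\hat u)$, and (3.3) gives
$$h(w)-h(b)=A(w-b)\quad\text{for all }b\in\Sigma_\infty.$$
Hence $Aw=h(w)$ and $A=h$ on $L$. Moreover, $A_k\to\nabla h$ weakly\* in $L^\infty$. By Fatou's lemma, $\langle Z,\nabla h(w)\rangle\le\limsup_k\langle Z,A_k(w)\rangle$ a.e., for all $Z$ in a countable dense set of matrices. So $\nabla h(w)$ lies a.e. in the convex hull of the cluster points, and $h$ is a $\nabla_Bf(\hat u)$-fan. □

**Theorem 3.5** (**planar characterization of strong metric regularity**) *Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ be graphically Lipschitzian and infinitesimally conic around $(\bar x,\bar v)$. Then (i) and (ii) below are equivalent.*

(i) *$T$ is strongly metrically regular around $(\bar x,\bar v)$.*

(ii) *Every tangent of $T$ at $(\bar x,\bar v)$ that is a planar model is injective.*

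*If $T$ is proto-differentiable around $(\bar x,\bar v)$, they are also equivalent to:*

(iii) *$T$ is metrically regular around $(\bar x,\bar v)$, and for all $(x,v)\in\operatorname{gph}T$ near $(\bar x,\bar v)$ the derivative $DT(x|v)$ is injective whenever it is a planar model.*

*Proof* Inequality (2.2) passes to all tangents at points near $\bar u$. Hence (i) implies (ii) and (iii).

Suppose that (i) fails. Assume first that the least singular value of $\nabla V(u_k)$ tends to zero along some sequence $u_k\to\bar u$ of points of differentiability of $f$. A cluster point of $\nabla f(u_k)$ is then a linear tangent, hence a fan, for which $V_0$ is singular. So (ii) fails. Any $z\ne0$ orthogonal to the range of $V_0$ satisfies $0\in D^*T_0(0|0)(z)$. By (2.3) and (2.1), (iii) fails as well.

Otherwise Proposition 3.4 applies, and $\bar u\in\Sigma$. Taking $\hat u=\bar u$ shows that (ii) fails.

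If $T$ is proto-differentiable, take instead a point $\hat u\in\Sigma$ with the property in Lemma 3.1 for $\omega_d$. Such points exist arbitrarily close to $\bar u$. Let $u_k,\rho_k,h$ be given by the proposition, fix $\varepsilon>0$, and take $\delta$ from the lemma. Since $u_k\in\Sigma$, for large $k$ we have
$$\|\Delta_{\rho_k}f(u_k)-\Delta_\delta f(u_k)\|\le\varepsilon\quad\text{on }\mathbb B.$$
Hence $h$ is within $\varepsilon$ of $\Delta_\delta f(\hat u)$ on $\mathbb B$, and so is $f'(\hat u;\cdot)$. It follows that $h=f'(\hat u;\cdot)$. Thus $DT(X(\hat u)|V(\hat u))$ is a noninjective planar model, and (iii) fails. □

**Example 3.6** (**the conic assumption is needed**) Identify $\mathbb R^2$ with $\mathbb C$, and let
$$F(r\exp(it)):=r\exp\big(i(2t+\log r)\big),\qquad F(0):=0.$$
This mapping is Lipschitz, and outside the origin it is smooth with Jacobian determinant $2$. It is even, so it is not strongly metrically regular at $0$.

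We have $F(\rho x)=\rho\exp(i\log\rho)F(x)$. Tangents at $0$ with $\|u_k\|/\rho_k\to\infty$ are linear with determinant $2$. Every other tangent is a rotation of $F(a+\cdot)-F(a)$ for some $a$. It is not positively homogeneous, because $F(a+tw)/t$ has no limit as $t\to\infty$ when $w\ne0$. Thus (ii) holds while (i) fails.

To obtain exact tests we need a converse construction. A fan need not be infinitesimally conic away from its axis, because the curve $\gamma$ is only Lipschitz. We regularize it without enlarging the relevant derivative.

**Lemma 3.7** (**semismooth realization of fans**) *Let $h$ be a fan. In each of the following cases there is a Lipschitz mapping $f$, semismooth around $0$, with $f(0)=0$, $f'(0;\cdot)=h$ and the stated property.*

(a) *For arbitrary $h$, we can have $D^*f(0)=D^*h(0)$. If $h$ is monotone, $f$ can also be taken monotone near $0$.*

(b) *If $h$ is a nonlinear $K$-fan, we can have $\nabla_Bf(0)\subset K$.*

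*Proof* Write $h$ as in (2.4). In both cases we shall construct piecewise linear $2\pi$-periodic curves $\gamma_s$, $s\ge1$, converging uniformly to $\gamma$ as $s\to\infty$. The mapping $(s,t)\mapsto\gamma_s(t)$ will be Lipschitz and piecewise polynomial, with locally finitely many pieces. Given such curves, put $f:=h$ on $L$ and
$$f(l+re(t)):=h(l)+r\gamma_{s(r)}(t),\qquad s(r):=\log\log(1/r),\quad0<r<1/20.$$
Since $r|s'(r)|=1/\log(1/r)$, the mapping $f$ is Lipschitz. Also $f'(l;\cdot)=h$ for every $l\in L$.

Let $x=l+re(t)$ with $r>0$, and write $s=s(r)$. Restricting $f$ to the directions of $L$, to the radius and to the circle through $x$ shows that, if $A=\nabla f(x)$ exists,
$$A=h\text{ on }L,\qquad Ae(t)=\gamma_s(t)+O\big(1/\log(1/r)\big),\qquad Ae'(t)=\gamma_s'(t).\tag{3.4}$$
In the same way, if $\|z\|=1$ and $p\in\widehat\partial\langle z,f\rangle(x)$, then
$$\begin{gathered}\langle p,\cdot\rangle=\langle z,h\rangle\text{ on }L,\qquad\langle p,e(t)\rangle=\langle z,\gamma_s(t)\rangle+O\big(1/\log(1/r)\big),\\ \langle p,e'(t)\rangle\in\widehat\partial\langle z,\gamma_s\rangle(t).\end{gathered}\tag{3.5}$$

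Outside $L$ the mapping $f$ is piecewise smooth, hence semismooth [6, Section 7.4]. For $l_0\in L$, (3.4) gives
$$\|f(x)-f(l_0)-A(x-l_0)\|=O\big(r/\log(1/r)\big),\qquad r\le\|x-l_0\|.$$
This extends to all $A\in\nabla_Bf(x)$, and the left side vanishes for $x\in L$. So $f$ is semismooth at $l_0$ too.

(a) Let $C^\pm(\tau)$ be the convex hull of the cluster points of $\gamma'(t)$ as $t\to\tau\pm$. We claim that
$$\langle z,C^\pm(\tau)\rangle\subset\partial\langle z,\gamma\rangle(\tau)\quad\text{for all }z.\tag{3.6}$$
The left side is an interval whose endpoints are limits of derivatives, hence limiting subgradients. If $q$ is interior to it, then $\langle z,\gamma(t)\rangle-qt$ has derivatives of both signs arbitrarily close to $\tau$ on the given side. It therefore has local minimizers converging to $\tau$, which proves (3.6).

By Cousin's lemma, for each $k$ there is a periodic partition $\mathcal P_k$ of $\mathbb R$, finite on each period and of mesh at most $1/k$, with the following property. Each of its intervals $J$ has an endpoint $\tau$ such that
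$$\gamma'\in C_J+k^{-1}\mathbb B\quad\text{a.e. on }J,$$
where $C_J$ is $C^+(\tau)$ or $C^-(\tau)$, according to the side on which $J$ lies.

Let $\gamma_k$ interpolate $\gamma$ linearly at the nodes of $\mathcal P_1,\dots,\mathcal P_k$. For $s\in[k,k+1]$ put
$$\gamma_s:=(k+1-s)\gamma_k+(s-k)\gamma_{k+1}.$$
Then $\gamma_s=\gamma$ at the nodes of $\mathcal P_k$, and the slopes of $\gamma_s$ on $J$ lie in $C_J+k^{-1}\mathbb B$.

For $\|z\|=1$ and $q\in\widehat\partial\langle z,\gamma_s\rangle(t)$ we claim that
$$\operatorname{dist}\big(q,\partial\langle z,\gamma\rangle(\tau)\big)\le1/k\quad\text{for some }\tau\text{ with }|\tau-t|\le1/k.\tag{3.7}$$
If $t$ is interior to an interval $J$, then $q$ lies between two slopes of $\langle z,\gamma_s\rangle$ on $J$, and (3.6) applies. Otherwise $t$ is a node of $\mathcal P_k$, with neighbors $t_-<t<t_+$. It is a local minimizer of the piecewise linear function $\varphi(\tau):=\langle z,\gamma_s(\tau)\rangle-q\tau$. There are two cases.

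- If $\varphi(t_-)\ge\varphi(t)$ and $\varphi(t_+)\ge\varphi(t)$, then $\langle z,\gamma(\tau)\rangle-q\tau$ has a local minimizer in $(t_-,t_+)$. This gives (3.7).
- If, say, $\varphi(t_+)<\varphi(t)$, then $\varphi$ has both a nonnegative and a negative slope on $J=[t,t_+]$. Again $q$ lies between two slopes on $J$, and (3.6) applies. The case of $t_-$ is symmetric.

By (3.5) and (3.7), every limit of regular subgradients of $\langle z,f\rangle$ at points $x\to0$ outside $L$ satisfies (2.6) for some $t$. So it belongs to $\partial\langle z,h\rangle(0)$. At points of $L$ the regular subdifferential equals $\widehat\partial\langle z,h\rangle(0)$. Thus $D^*f(0)\subset D^*h(0)$, and (2.3) gives equality.

If $h$ is monotone, then $\langle p,z\rangle\ge0$ for $p\in D^*h(0)(z)$. Hence every matrix in $\nabla_Bf(0)$ is positive semidefinite. Choose a continuous nondecreasing $\mu$ with $\mu(0)=0$ such that $\langle\nabla f(u)z,z\rangle\ge-\mu(\|u\|)\|z\|^2$ at the points of differentiability near $0$. The function $\eta(\rho):=\rho^{-1}\int_\rho^{2\rho}\mu$ satisfies $\eta\ge\mu$ and $0\le\rho\eta'(\rho)\le2\mu(2\rho)$. So $g(u):=\eta(\|u\|)u$ is $C^1$, with $\nabla g(0)=0$ and $\nabla g(u)\succeq\mu(\|u\|)I$. Then $f+g$ is monotone near $0$ and retains all the other properties.

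(b) We start from the usual relaxation of the inclusion (2.5). The set
$$\Gamma:=\{(t,Ae'(t))\mid t\in\mathbb R,\ A\in K(e(t))\}$$
is closed. Divide $[0,2\pi]$ into $k$ equal intervals $J$. By (2.5), the mean of $\gamma'$ on $J$ is a convex combination $\sum\alpha_iy_i$ with $(t_i,y_i)\in\Gamma$ and $t_i\in J$. Let $\gamma_k$ agree with $\gamma$ at the endpoints of $J$ and have slope $y_i$ on a subinterval of length $\alpha_i|J|$. These curves are uniformly Lipschitz and converge uniformly to $\gamma$.

For $s\in[k,k+1]$ put $\theta:=2\pi(s-k)$, $d:=\gamma_{k+1}-\gamma_k$, and
$$\gamma_s(t):=\gamma_k(t)+d(\min\{t,\theta\})-\frac{t}{2\pi}\,d(\theta),\qquad0\le t\le2\pi.$$
Since $d(0)=d(2\pi)=0$, these curves extend periodically and join $\gamma_k$ to $\gamma_{k+1}$. Each slope of $\gamma_s$ differs by $d(\theta)/2\pi$ from a slope of $\gamma_k$ or $\gamma_{k+1}$ at the same $t$. So the distance from $(t,\gamma_s'(t))$ to $\Gamma$ tends to zero uniformly as $s\to\infty$.

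Since $h$ is nonlinear, $f$ is not differentiable at any point of $L$. By (3.4), each element of $\nabla_Bf(0)$ agrees on $L$, $e(t)$ and $e'(t)$ with a matrix in $K(e(t))$, for some $t$. Hence it belongs to $K$. □

**Theorem 3.8** (**the coderivative bounds that force strong metric regularity**) *Let $\mathcal C$ be one of the classes $\mathcal G$, $\mathcal H$, $\mathcal L$, and let $H:\mathbb R^n\rightrightarrows\mathbb R^n$. Then (i)–(iii) below are equivalent.*

(i) *Every $T\in\mathcal C$ that is infinitesimally conic around $(\bar x,\bar v)$ and satisfies $D^*T(\bar x|\bar v)\subset H$ is strongly metrically regular around $(\bar x,\bar v)$.*

(ii) *The same holds for those $T\in\mathcal C$ that are both proto-differentiable and semismooth\* around $(\bar x,\bar v)$.*

(iii) *Every planar model $T_0$ of class $\mathcal C$ with $D^*T_0(0|0)\subset H$ is injective.*

*Proof* Clearly (i) implies (ii).

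Assume (ii), and let $T_0$ be as in (iii), with graph $M(\operatorname{gph}h)$. Take $f$ from Lemma 3.7(a), monotone if $\mathcal C=\mathcal H$, and let $T$ have the graph $M(\operatorname{gph}f)$ near the origin. Then $T\in\mathcal C$ is proto-differentiable and semismooth\*, and $D^*T(0|0)=D^*T_0(0|0)\subset H$. So $T$ is strongly metrically regular, and its tangent $T_0$ is injective.

Assume (iii), and let $T$ be as in (i). Every tangent of $T$ that is a planar model is of class $\mathcal C$, because tangents of a monotone $f$ are monotone. By (2.3) its coderivative lies in $H$, so it is injective. Theorem 3.5 now gives (i). □

**Theorem 3.9** (**optimal inverse function theorem for the Bouligand Jacobian**) *For a nonempty compact set $K\subset\mathbb R^{n\times n}$, (i)–(iii) below are equivalent.*

(i) *Every Lipschitz mapping $F:\mathbb R^n\to\mathbb R^n$ that is semismooth\* around $\bar x$ and satisfies $\nabla_BF(\bar x)\subset K$ has a Lipschitz local inverse at $\bar x$.*

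(ii) *The same holds for those $F$ that are semismooth around $\bar x$.*

(iii) *Every $K$-fan is injective.*

*Proof* Clearly (i) implies (ii). Each of (ii) and (iii), applied to linear mappings, shows that all matrices in $K$ are nonsingular.

Assume (ii), and let $h$ be a $K$-fan. For a.e. $w$ we have $h(w)\in Kw$. Hence $\|h(w)\|\ge c\|w\|$ for all $w$ and some $c>0$. If $h$ is linear, it is therefore injective. Otherwise the mapping $f$ of Lemma 3.7(b) has a Lipschitz local inverse, and its tangent $h$ is injective.

Assume (iii), and let $F$ be as in (i). The inverses of the Jacobians of $F$ are bounded near $\bar x$, so Proposition 3.4 applies with $V=f=F$. If $\bar x$ belonged to $\Sigma$, it would produce a noninjective $K$-fan. □

Clarke's condition implies (iii) by the mean value theorem. The last two theorems are stated for upper bounds because the derivatives themselves do not determine strong metric regularity. The next example shows this, using a slowly varying mapping of the kind that realizes connected sets as Bouligand Jacobians; cf. [1].

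**Example 3.10** (**equal derivatives, different behavior**) Let $F_1(r\exp(it)):=r\exp(2it)$ and $A(t):=\nabla F_1(\exp(it))$. Near $0$ define
$$F_2(x):=A\big(\log\log(1/\|x\|)\big)x,\qquad F_2(0):=0.$$
Then $\nabla F_2(x)=A(\log\log(1/\|x\|))+o(1)$. So $F_2$ is semismooth\*, as is $F_1$, and the tangents of $F_2$ at $0$ are the nonsingular matrices $A(t)$.

For $z\ne0$, the function $\langle z,F_1\rangle$ is even and takes negative values, so it has no regular subgradient at $0$. A regular subgradient of $\langle z,F_2\rangle$ at $0$ must be of the form $A(t)^Tz$. Hence both mappings have the Bouligand Jacobian $\{A(t)\mid t\in\mathbb R\}$ and the coderivative $z\mapsto\{A(t)^Tz\mid t\in\mathbb R\}$ at $0$. Yet $F_1$ is even, while $F_2$ is strongly metrically regular by Theorem 3.5.

We turn to two explicit consequences. Positive definiteness keeps each value of the coderivative out of a half-space. The first corollary shows that one missing ray for each pair of planes is enough.

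**Corollary 3.11** (**the missing ray test**) *Let $F:\mathbb R^n\to\mathbb R^n$ be Lipschitz, infinitesimally conic and metrically regular around $\bar x$. Put*
$$S(z):=D^*F(\bar x)(z)\cup\big(-D^*F(\bar x)(-z)\big).$$
*Suppose that for all two-dimensional subspaces $Z,W\subset\mathbb R^n$ there are nonzero $z\in Z$ and $w\in W$ such that $S(z)$ contains no positive multiple of $w$. Then $F$ is strongly metrically regular around $\bar x$.*

*Proof* Otherwise Theorem 3.5 gives a noninjective fan $h$, with axis $L$, such that $D^*h(w)\subset D^*F(\bar x)$ for all $w$. By (2.1), $h$ is open and its Jacobians have uniformly bounded inverses. Euler's identity $h(w)=\nabla h(w)w$ then gives $\|h(w)\|\ge c\|w\|$ for some $c>0$.

Thus $W:=L^\perp$ and $Z:=h(L)^\perp$ are planes. The reduced mapping $\bar h:W\to Z$, defined as in Lemma 3.3, is open and vanishes only at $0$. The induced mapping of unit circles is open, so its lift to $\mathbb R$ is strictly monotone. Its degree has absolute value at least two, since otherwise $h$ would be injective.

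Fix $z\in Z\setminus\{0\}$. The function $\varphi:=\langle z,h\rangle$ is constant along $L$. Its zeros in $W$ form finitely many rays, at least four, which bound sectors of alternating signs. Take a unit vector $w\in W$ orthogonal to none of these rays.

Either the half-plane $\langle w,\cdot\rangle>0$ contains a positive sector with its bounding rays, or the opposite half-plane contains a negative one. This is clear if one half-plane contains three of the rays. Otherwise each contains exactly two, and the two enclosed sectors have the same sign.

In the first case let $\alpha>0$ be the maximum of $\varphi$ on the part of the line $\langle w,\cdot\rangle=1$ in that sector. Then $\varphi\le\alpha\langle w,\cdot\rangle$ on the sector, with equality at an interior point. Hence $-\alpha w\in D^*F(\bar x)(-z)$. In the second case, minimization on the line $\langle w,\cdot\rangle=-1$ gives $\alpha w\in D^*F(\bar x)(z)$ for some $\alpha>0$.

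So $S(z)$ meets all but finitely many rays of $W$. Being compact and omitting $0$, it meets all of them. This holds for every nonzero $z\in Z$, contrary to the assumption. □

For $T\in\mathcal G$ the test is applied to $V$. If $T\in\mathcal H$, then
$$p\in D^*V(\bar u)(z)\iff\lambda p\in D^*T(\bar x|\bar v)(z-p).$$
Positive definiteness of $D^*T(\bar x|\bar v)$ therefore passes to $D^*V(\bar u)$ and puts $S(z)$ in an open half-space. So for infinitesimally conic mappings in $\mathcal H$, the condition of [16, Corollary 3.11] is a special case of the test.

**Corollary 3.12** (**when metric regularity suffices**) *Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ be graphically Lipschitzian and proto-differentiable around $(\bar x,\bar v)$. Suppose that at each nearby point of its graph*
$$DT(x|v)=A+N_C$$
*for some matrix $A$ and closed convex cone $C$, which may depend on $(x,v)$ in any way. If $T$ is metrically regular around $(\bar x,\bar v)$, then it is strongly metrically regular there.*

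*Proof* We check Theorem 3.5(iii). Suppose that $DT(x|v)=A+N_C$ is a planar model. Then $\operatorname{gph}N_C$ contains a subspace of dimension $n-2$. Since $\operatorname{gph}N_C\subset C\times C^\circ$, this subspace lies in $(C\cap-C)\times(\operatorname{span}C)^\perp$. Hence
$$\dim\operatorname{span}C-\dim(C\cap-C)\le2,$$
and $C$ is polyhedral.

For $(x,v)$ near $(\bar x,\bar v)$, the mapping $A+N_C$ is metrically regular at the origin by (2.1) and (2.3). For polyhedral convex $C$, metric regularity of $A+N_C$ implies its strong metric regularity by the theorem of Dontchev and Rockafellar [5]. By homogeneity, $A+N_C$ is injective. □

The hypothesis holds for $T=g+N_D$ when $g$ is $C^1$ and $D$ is a closed convex $C^2$-cone reducible set, by the formula for the directional derivative of the projection onto $D$ [2, 3]. This recovers the theorem of Ma and Sun [14] from the polyhedral case.

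## 4 Conclusion

For graphically Lipschitzian, infinitesimally conic mappings, every failure of strong metric regularity appears in a planar model. Conversely, every planar model is the derivative of a proto-differentiable, semismooth\* mapping with the same limiting coderivative. Together these facts identify all coderivative bounds that force strong metric regularity in this class. The same method identifies all such bounds on the Bouligand Jacobian of a semismooth\* Lipschitz mapping.

Example 3.6 shows that the characterization by tangents does not extend to all Lipschitz mappings. We do not know whether the coderivative test of Theorem 3.8, or the missing ray test, remains valid without the conic assumption.
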